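# On distribution-free bounds for the number of principal components in high dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many principal components, and of what variance, can be certified from $n$ independent and identically distributed observations when nothing else is assumed. We construct simultaneous lower confidence bounds for all population eigenvalues, and hence for the number of eigenvalues above any level. They are valid for every distribution, dimension and sample size. Their power is studied in a model with a fixed number of comparable spikes that dominate the noise eigenvalues, leading scores independent of the noise, and a third-moment bound on quadratic forms. Suppose that a spike exceeds the Baik–Ben Arous–Péché threshold by a fixed factor. Its bound is then asymptotically tight if its share of the total variance is of larger order than $n^{-2}$. Otherwise no distribution-free method is tight at every confidence level uniformly over the unknown directions, and we find the order of the best possible bound. For normal data with equal noise eigenvalues, the Baik–Ben Arous–Péché threshold cannot be lowered either, and the new barrier is the higher of the two when the dimension is much larger than $n^3$.

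## 1. Introduction

The number of components reported in a principal component analysis is a claim about a population. Let $X_1,\ldots,X_n$ be independent observations from a distribution $P$ on $\mathbb R^d$, with covariance matrix $\Sigma=\sum_{i=1}^d\lambda_iu_iu_i^T$ and $\lambda_1\ge\cdots\ge\lambda_d$. The number of components with variance above a level $t$ is
$$m(t)=\#\{k:\lambda_k>t\}.$$
When $d\gg n$ the sample eigenvalues are far from the $\lambda_k$, and inference on $m(t)$ usually rests on a model for the noise.

Jung, Lee & Ahn (2018) observed that established estimators disagree widely on gene expression data. They attributed this in part to failures of normality and of equal noise eigenvalues. Their own sequential tests use the skewness of residual lengths and need neither assumption. The consistency proof still requires spikes of order $d$, independent scores with six moments, and right-skewed squares of the leading scores. It also lets $d$ diverge before $n$. Such conditions are hard to check from a small sample, so we ask what can be established with no conditions on $P$.

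Existing guarantees restrict $P$ in various ways. The estimators of Bai & Ng (2002), Kritchman & Nadler (2008) and Hong et al. (2020), and the resampling methods of Jha & Barnett (2022) and Ding et al. (2026), are justified asymptotically within models. The exact tests of Choi et al. (2017) assume normal noise, and the finite-sample bounds of Nakayama (2026) assume sub-Gaussian data. Yata & Aoshima (2010), Kong & Valiant (2017) and Bao et al. (2026) remove eigenvalue bias without knowing the noise variances, under moment and dependence conditions. Recent local laws replace independent coordinates by concentration of quadratic forms (Fan et al., 2026; Ma & Misiakiewicz, 2026). We know of no earlier determination of what is achievable when the error rate must hold for all $P$.

Section 2 constructs statistics $L_1\ge L_2\ge\cdots$ such that, for every $P$, $d$ and $n$, all the inequalities $L_k\le\lambda_k$ hold together with probability at least $1-\alpha$. Section 3 finds their power in an $m$-component model. There $m$ is fixed, the spikes are of one order and dominate $\lambda_{m+1}$, the leading scores are independent of the noise, and quadratic forms obey a third-moment bound. Two conditions govern the $k$th spike:
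$$\liminf\frac{n\lambda_k^2}{\sum_{i>m}\lambda_i^2}>1,\qquad\qquad \frac{n^2\lambda_k}{\operatorname{tr}\Sigma}\to\infty.\tag{1}$$
If both hold, then $L_k\ge\{1-o_p(1)\}\lambda_k$.

The first condition is the threshold of Baik et al. (2005), in the form it takes for $d\gg n$ (Feldman, 2023). The second is new. We show that it is necessary for every distribution in the model when the directions are unknown. If the first holds and the second fails, the component stands out in the scree plot, yet the best distribution-free bound is only of order $n^2\lambda_k^2/\operatorname{tr}\Sigma$.

The closest result in spirit is that of Lee & Barber (2021) on regression. They show that distribution-free intervals can shrink only if the effective support of the covariate has fewer than about $n^2$ points. Like Barber (2020), we prove impossibility by sampling from a finite population. Here that device is not enough, because a large finite population inherits the spikes of $P$. We remove them by altering a few of its inner products.

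Proofs are in the Appendix.

## 2. Sequential tests to bound $m(t)$

### 2.1. Motivation

To include distributions without second moments, define
$$\lambda_k=\lambda_k(P)=\sup_{\dim\mathcal V=k}\ \inf_{v\in\mathcal V,\ \|v\|=1}\operatorname{var}(v^TX)\in[0,\infty].$$
A possibly randomized statistic $T_k$ is a *distribution-free bound of level $\alpha$* if $\operatorname{pr}_P\{T_k>\lambda_k(P)\}\le\alpha$ for every $P$ on $\mathbb R^d$. Only lower bounds can be informative. A contamination too rare to be sampled can make every eigenvalue arbitrarily large, as in Bahadur & Savage (1956).

Scores can be estimated when directions cannot, so we work with scores. If $Y$ has mean zero and covariance $\Sigma$, then every real function $f$ satisfies
$$\|E\{Yf(Y)\}\|^2\le\lambda_1E\{f(Y)^2\},\tag{2}$$
with equality at the first principal component score. The left side is estimated from $N$ observations by a $U$-statistic of the type used by Chen & Qin (2010). If $|f|\le1$, $\|Y\|^2\le\rho$ and $\lambda_1\le t$, its standard error is of order $tN^{-1/2}+(t\rho)^{1/2}/N$. Truncation enforces the first two bounds, and it can only reduce the eigenvalues. The second error term leads to the second condition in (1).

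Near the first threshold in (1), estimated scores are noisy and (2) is not tight. The noise can be cancelled by using cross-moments of two independent estimates of the score, as in the correction for attenuation of Spearman (1904). Cross-moments need not obey (2). However, many functions cannot violate it pairwise by a margin, since their sum would then violate (2) itself. We therefore draw several independent estimates and ask that all pairs show a violation. A theorem of extremal graph theory bounds the null probability of this event.

### 2.2. Test statistics

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{sym}A=(A+A^T)/2$.

Fix $k\le d$, $\alpha\in(0,1)$, a number $r\ge1$, and integers $B\ge1$ and $N\ge B+1$ with $n_0=n-4N\ge k$. The hypothesis $H_k(t):\lambda_k\le t$ is tested in three steps.

*Step* 1. Let $(\hat\lambda_i,\hat u_i)$ be the eigenpairs of $n_0^{-1}\sum_{j\le n_0}X_jX_j^T$, and put $V=(\hat\lambda_1^{1/2}\hat u_1,\ldots,\hat\lambda_k^{1/2}\hat u_k)$.

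*Step* 2. Pair the other observations to form $2N$ differences $(X-X')/\surd2$. Keep $N$ of them as the test block $Y_1,\ldots,Y_N$. From the rest form $B+1$ disjoint blocks of size $N_1=\lfloor N/(B+1)\rfloor$, with sample second-moment matrices $S_0,\ldots,S_B$. Put
$$\rho=r\operatorname{tr}S_0,\qquad V_b=S_bV,\qquad\sigma_b^2=\operatorname{tr}(V_b^TS_0V_b)\qquad(b=1,\ldots,B).$$
Define $f_b(y)=V_b^Ty/(r^{1/2}\sigma_b)$ if $\|V_b^Ty\|^2<r\sigma_b^2$ and $\|y\|^2\le\rho$, and $f_b(y)=0$ otherwise. Thus $\|f_b(y)\|\le1$.

*Step* 3. For functions $f,g:\mathbb R^d\to\mathbb R^k$ let
$$\hat A(f,g)=\frac1{N(N-1)}\sum_{i\ne j}(Y_i^TY_j)f(Y_i)g(Y_j)^T,\qquad \hat G(f,g)=\frac1N\sum_if(Y_i)g(Y_i)^T,$$
and let $D_t=\hat A-t\hat G$. Put
$$M=1+\Big\lfloor\frac{B(B-1)}{2\log(2/\alpha)}\Big\rfloor,\qquad e(t)=B\Big(\frac2\alpha\Big)^{1/2}\Big\{\frac{3t}{N^{1/2}}+\frac{2(t\rho)^{1/2}}N\Big\}.$$
Reject $H_k(t)$ if
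$$\operatorname{sym}D_t(f_b,f_{b'})\succ\{e(t)+t/M-t\,1(b=b')\}I_k\qquad(b,b'=1,\ldots,B).\tag{3}$$

To avoid choosing the constants, we run the test for each $q=1,2,\ldots$ with
$$B=q^6,\qquad r=4q^4,\qquad N=\lfloor n/(8q)\rfloor,\tag{4}$$
at level $\alpha/\{k(k+1)q(q+1)\}$. Let $L_{kq}$ be the infimum of the $t\ge0$ at which $H_k(t)$ is not rejected. Set $L_{kq}=0$ if the sample is too small for the test to be defined. Finally, let
$$L_k=\max_{k'\ge k}\ \max_qL_{k'q},\qquad\hat m(t)=\#\{k:L_k>t\}.$$
Thus $\hat m(t)$ is found by testing $k=1,2,\ldots$ in turn until $L_k\le t$.

### 2.3. Validity

**Theorem 1.** *Let $X_1,\ldots,X_n$ be independent with an arbitrary common distribution on $\mathbb R^d$.*

(i) *For any $k,B,N,r$ as in Section 2.2 with $\lambda_k<\infty$, the probability that (3) holds at $t=\lambda_k$ is at most $\alpha$.*

(ii) *With probability at least $1-\alpha$, we have $L_k\le\lambda_k$ for all $k$, and hence $\hat m(t)\le m(t)$ for all $t\ge0$.*

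Since (ii) is simultaneous in $t$, the level may be chosen after inspecting the data, for example as a fraction of the total sample variance.

## 3. Asymptotic power and its limits

### 3.1. Models

From now on $n\to\infty$, and $d$, $P$ and the level $t>0$ may depend on $n$ in any way. The following conditions describe the distributions at which power is evaluated. All bounds must remain valid outside them.

*Condition* 1. The integer $m\ge1$ is fixed, $\lambda_m>0$, $\lambda_1=O(\lambda_m)$ and $\lambda_{m+1}=o(\lambda_m)$.

*Condition* 2. We have $X=\sum_i\lambda_i^{1/2}z_iu_i$, where $z=(z_1,\ldots,z_d)^T$ has mean zero and identity covariance. The vector $(z_1,\ldots,z_m)$ is independent of $(z_{m+1},\ldots,z_d)$. For a constant $\kappa$ and all symmetric matrices $A$,
$$E|z^TAz-\operatorname{tr}A|^3\le\kappa\|A\|_F^3.\tag{5}$$

Inequality (5) holds for independent scores with bounded sixth moments (Bai & Silverstein, 2010, Lemma B.26). The model of Jung et al. (2018) has $\lambda_m\asymp d$ and $\lambda_{m+1}=o(d^{1/2})$, so it satisfies both conditions whenever $d\to\infty$. We write
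$$\tau=\sum_{i>m}\lambda_i,\qquad\upsilon=\sum_{i>m}\lambda_i^2,\qquad\theta_k=n\lambda_k^2/\upsilon.$$

### 3.2. The case of the proposed bounds

**Theorem 2.** *Assume Conditions 1 and 2, and fix $k\le m$ and $\alpha\in(0,1)$. Suppose that $\liminf\theta_k>1$, $\limsup t/\lambda_k<1$ and*
$$\frac{n^2\lambda_k^2}{t\operatorname{tr}\Sigma}\to\infty.\tag{6}$$
*Then $\operatorname{pr}(L_k>t)\to1$. In particular, (1) implies $\operatorname{pr}\{L_k>(1-\varepsilon)\lambda_k\}\to1$ for every $\varepsilon>0$.*

The hypotheses do not involve the $u_i$, so the convergence is uniform over directions. Theorems 1 and 2 give the following result on counting.

**Corollary 1.** *If the hypotheses of Theorem 2 hold with $k=m$, and $t\ge\lambda_{m+1}$, then $\operatorname{pr}\{\hat m(t)<m\}\to0$ and $\operatorname{pr}\{\hat m(t)>m\}\le\alpha$.*

In the model of Jung et al. (2018), this applies with $t=d^{1/2}$ as $d$ and $n$ diverge at any relative rate. Their skewness condition is not needed.

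### 3.3. The case of arbitrary distribution-free bounds

For an orthogonal matrix $O$, let $OP$ be the law of $OX$. Let $\overline{\operatorname{pr}}$ denote $\operatorname{pr}_{OP}$ averaged over a uniformly distributed $O$. The next theorem shows that (6) cannot be weakened.

**Theorem 3.** *Assume Conditions 1 and 2, and fix $k\le m$. Suppose that $\lambda_{m+1}=o(t)$ and*
$$\limsup\frac{n^2\lambda_k^2}{t\operatorname{tr}\Sigma}\le\gamma<\infty.$$
*There is a constant $C_m$, depending only on $m$, such that every sequence of distribution-free bounds of level $\alpha$ satisfies*
$$\limsup\overline{\operatorname{pr}}(T_k>t)\le\alpha+1-\exp(-C_m\gamma).$$

When $\gamma=0$, the limiting power is at most the level, however large $\theta_k$ may be. The proof builds a population whose $k$th eigenvalue is at most $t$. Its members have the lengths of a large sample from $P$. They also have the same inner products, except on so few pairs that $n$ draws are unlikely to include one.

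The barrier $\theta_k=1$ is of the familiar kind (Onatski et al., 2013; Perry et al., 2018). We include the version needed here.

**Proposition 1.** *Let $P$ be normal with mean zero and $\lambda_{m+1}=\cdots=\lambda_d>0$. Assume Condition 1, and fix $k\le m$ with $\limsup\theta_k<1$. There are constants $C,\delta>0$, free of $\alpha$, such that every sequence of distribution-free bounds of level $\alpha$ satisfies $\limsup\overline{\operatorname{pr}}(T_k>\lambda_{m+1})\le C\alpha^\delta$.*

Say that the claim $m(t)\ge k$ is *certifiable* if, for every $\alpha\in(0,1)$, some distribution-free bounds of level $\alpha$ satisfy $\inf_O\operatorname{pr}_{OP}(T_k>t)\to1$.

**Corollary 2.** *Assume Conditions 1 and 2. Fix $k\le m$, and let $\lambda_{m+1}=o(t)$ and $\limsup t/\lambda_k<1$.*

(i) *If $\liminf\theta_k>1$, then $m(t)\ge k$ is certifiable if and only if (6) holds.*

(ii) *If $P$ is normal with equal noise eigenvalues and $\theta_k\to\theta\in[0,\infty]$, $\theta\ne1$, then $m(t)\ge k$ is certifiable if and only if $\theta>1$ and (6) holds.*

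*In both cases $L_k$ certifies the claim whenever any method does.*

Sufficiency is Theorem 2. For necessity, take $\alpha$ small and apply either Proposition 1 or Theorem 3, the latter along a subsequence on which the ratio in (6) is bounded.

### 3.4. Example

Consider normal data under Condition 1, with noise eigenvalues equal to one, $d/n\to\infty$ and $\lambda_1=O(d)$. For fixed $\varepsilon>0$ there are three regimes.

| Size of the spike | Levels $t$ at which $m(t)\ge k$ is certifiable |
|---|---|
| $\lambda_k\le(1-\varepsilon)(d/n)^{1/2}$ | no $t\ge1$ |
| $\lambda_k\ge(1+\varepsilon)(d/n)^{1/2}$ and $\lambda_k=O(d/n^2)$ | exactly those with $t=o(n^2\lambda_k^2/d)$ |
| $\lambda_k\ge(1+\varepsilon)(d/n)^{1/2}$ and $\lambda_k\gg d/n^2$ | all with $\limsup t/\lambda_k<1$ |

The middle regime is empty when $d=o(n^3)$. In that case, validity under all distributions costs nothing to first order. When $d\gg n^3$, as happens if $d$ diverges before $n$, the middle regime is present. The variances of the components in it can be certified only by assuming something about $P$.

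## 4. Scope of the results

Theorem 1 needs only independent and identically distributed observations. The power results need Conditions 1 and 2. They do not cover a growing number of spikes, spikes of different orders, or $\theta_k\to1$. Necessity of the first condition in (1) is proved only for normal data with equal noise eigenvalues.

The constants in (3) and (4) were chosen to keep the proofs short. The bounds will be very conservative in small samples, and we have not studied them numerically.

## Appendix. Technical details

An event holds *with high probability* if its probability tends to one. We use the inequality of von Bahr & Esseen (1965): martingale differences satisfy $E|\sum_j\eta_j|^{3/2}\le2\sum_jE|\eta_j|^{3/2}$.

### A.1. Proof of Theorem 1

Let $t=\lambda_k$, $e=e(t)$ and $D=D_t$. Condition on $V$ and $S_0$.

Let $Y$ be a generic difference and $\bar Y=Y1(\|Y\|^2\le\rho)$. Since $E(v^T\bar Y)^2\le\operatorname{var}(v^TX)$, the $k$th eigenvalue of $E(\bar Y\bar Y^T)$ is at most $t$. Write $\bar Y=Y^++Y^\circ$, where $Y^+$ is the projection on the first $k-1$ eigenvectors of this matrix. Then $\Omega=E(Y^\circ Y^{\circ T})$ has $\|\Omega\|\le t$ and $\operatorname{tr}\Omega\le\rho$.

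All functions below are bounded and vanish for $\|y\|^2>\rho$. For such functions $\hat A=\hat A^++\hat A^\circ$, where the two terms use inner products of the $Y_i^+$ and of the $Y_i^\circ$, respectively. Put $\mu(f)=E\{Y^\circ f(Y)^T\}$ and $G(f,g)=E\{f(Y)g(Y)^T\}$. By the Cauchy–Schwarz inequality,
$$\mu(f)^T\mu(f)\preceq tG(f,f).\tag{A1}$$
Define the bilinear remainder
$$R(f,g)=\hat A^\circ(f,g)-\mu(f)^T\mu(g)-t\{\hat G(f,g)-G(f,g)\}.$$

*A deterministic inequality.* Given $f$, choose a unit $x\in\mathbb R^k$ with $\sum_iY_i^+f(Y_i)^Tx=0$. This is possible because there are only $k-1$ linear constraints. Then
$$N(N-1)\,x^T\hat A^+(f,f)x=-\sum_i\|Y_i^+\|^2\{f(Y_i)^Tx\}^2\le0.$$
With (A1), this gives
$$\lambda_{\min}\{D(f,f)\}\le\|R(f,f)\|\quad\text{for every }f.\tag{A2}$$

*Size of the remainder.* Let $f$ and $g$ be fixed and bounded by one in norm. The matrix $\hat A^\circ(f,g)$ is a $U$-statistic with mean $\mu(f)^T\mu(g)$. Its symmetrized kernel has mean squared Frobenius norm at most $\operatorname{tr}\Omega^2\le t\rho$. The conditional mean of the kernel given one argument is
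$$\tfrac12\{f(Y)Y^{\circ T}\mu(g)+\mu(f)^TY^\circ g(Y)^T\}.$$
This has mean squared Frobenius norm at most $t^2$, since (A1) bounds $\|\mu(f)\|_F^2$ and $\|\mu(g)\|_F^2$ by $t$. The variance formula for $U$-statistics yields
$$E\|\hat A^\circ(f,g)-\mu(f)^T\mu(g)\|_F^2\le4t^2/N+4\operatorname{tr}(\Omega^2)/N^2.\tag{A3}$$
Also $E\|\hat G(f,g)-G(f,g)\|_F^2\le1/N$. Therefore $E\|R(f,g)\|_F^2\le\alpha e^2/(2B^2)$. The $f_b$ are independent of the test block, so Markov's inequality gives
$$\operatorname{pr}\Big\{\max_{b,b'}\|R(f_b,f_{b'})\|>e\Big\}\le\alpha/2.\tag{A4}$$

*A graph without large cliques.* Now condition on the test block as well. The $f_b$ remain independent and identically distributed. Call $f$ *good* if
$$D(f,f)\succ(e+t/M-t)I,\qquad\|R(f,f)\|\le e.$$
Call two good functions $f$ and $g$ *linked* if
$$\operatorname{sym}D(f,g)\succ(e+t/M)I,\qquad\|R(f,g)\|\le e.$$
This relation is symmetric.

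Suppose that $h_1,\ldots,h_M$, not necessarily distinct, are good and pairwise linked. Their sum $h$ satisfies
$$D(h,h)\succ\{M^2(e+t/M)-Mt\}I=M^2eI,\qquad\|R(h,h)\|\le M^2e,$$
which contradicts (A2). Hence no such $M$ functions exist.

Let $\pi$ be the conditional probability that $f_1,\ldots,f_B$ are good and pairwise linked. If $M\le B$, then $\pi=0$. Otherwise, draw $K$ independent copies of $f_1$ and join two indices if their functions are linked. The resulting graph has no clique of size $M$. By the theorem of Zykov (1949), such a graph has at most $\binom{M-1}{B}\{K/(M-1)\}^B$ cliques of size $B$. The expected number of these is $\binom KB\pi$. Letting $K\to\infty$ gives
$$\pi\le\prod_{j<B}\Big(1-\frac j{M-1}\Big)\le\exp\Big\{-\frac{B(B-1)}{2(M-1)}\Big\}\le\frac\alpha2.$$

If (3) holds and the event in (A4) does not, the $f_b$ are good and pairwise linked. This proves (i). The event $L_{kq}>\lambda_k$ implies rejection at $t=\lambda_k$, and the levels of the tests sum to at most $\alpha$. This proves (ii). ∎

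### A.2. The norm of the noise

The next lemma uses the rank-one barrier method of Batson et al. (2012), which Srivastava & Vershynin (2013) and Chafaï & Tikhomirov (2018) applied to random matrices. Related supermartingales appear in Cohen et al. (2016).

**Lemma 1.** *Let $\Xi$ have $n$ independent rows $\xi_j^T$, each with identity second moment and satisfying (5). Let $\Gamma\ne0$ be deterministic and nonnegative definite.*

(i) *Suppose that $x\ge2n\|\Gamma\|$ and $\limsup n\operatorname{tr}(\Gamma^2)/(x-n\|\Gamma\|)^2<1$. For each $\varepsilon>0$, with high probability,*
$$\|\Xi\Gamma\Xi^T\|\le\operatorname{tr}\Gamma+(1+\varepsilon)x+\frac{n\operatorname{tr}\Gamma^2}{x-n\|\Gamma\|}.$$

(ii) *The probability that $\|\Xi\Gamma\Xi^T\|^{1/2}\le(\operatorname{tr}\Gamma)^{1/2}+2(n\|\Gamma\|)^{1/2}$ tends to one uniformly in $\Gamma$.*

*Proof.* By restricting to its range, assume that $\Gamma$ is invertible. Define positive definite matrices
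$$\Psi_0=\Gamma(xI-n\Gamma)^{-1},\qquad\tilde\Psi_j=(\Psi_j^{-1}+I)^{-1},\qquad\Psi_{j+1}=\tilde\Psi_j+\tilde\Psi_j\xi_{j+1}\xi_{j+1}^T\tilde\Psi_j.$$
The Sherman–Morrison formula gives
$$0\prec\Psi_n^{-1}=x\Gamma^{-1}-\sum_{j=1}^n\frac{\xi_j\xi_j^T}{1+\xi_j^T\tilde\Psi_{j-1}\xi_j}.$$
We will show that, with high probability,
$$\max_j\xi_j^T\tilde\Psi_{j-1}\xi_j\le\operatorname{tr}\Psi_0+\varepsilon.\tag{A5}$$
Then $\|\Xi\Gamma\Xi^T\|\le x(1+\varepsilon+\operatorname{tr}\Psi_0)$. This implies (i), because $x\Psi_0=\Gamma+n\Gamma^2(xI-n\Gamma)^{-1}$.

Put $p_l(j)=\operatorname{tr}\Psi_j^l$ and $Q_l=\xi_{j+1}^T\tilde\Psi_j^l\xi_{j+1}$. Let $E_j$ denote expectation given $\xi_1,\ldots,\xi_j$. Then $E_jQ_l=\operatorname{tr}\tilde\Psi_j^l$, and (5) gives
$$\operatorname{var}_jQ_l\le C\operatorname{tr}\tilde\Psi_j^{2l},\qquad E_jQ_l^3\le Cp_l(j)^3.$$
The matrices $\tilde\Psi_j$ and $\Psi_j$ commute, and $\tilde\Psi_j+\tilde\Psi_j^2\preceq\Psi_j$. Hence $\operatorname{tr}\tilde\Psi_j^l+l\operatorname{tr}\tilde\Psi_j^{l+1}\le p_l(j)$. Expanding the powers of $\Psi_{j+1}$ now gives
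$$\begin{aligned}
p_1(j+1)&\le p_1(j)+(Q_2-E_jQ_2),\\
p_2(j+1)&\le p_2(j)+2(Q_3-E_jQ_3)+Q_2^2,\\
p_3(j+1)&\le p_3(j)+3(Q_4-E_jQ_4)+3Q_2Q_3+Q_2^3.
\end{aligned}\tag{A6}$$

Choose $a$ with $\limsup np_2(0)<a<1$. Let $\nu$ be the first $j$ with $np_2(j)>a/(1-a)$ or $p_3(j)>n^{-7/4}$.

For $j<\nu$, the third line of (A6) gives $E_jp_3(j+1)\le(1+C/n)p_3(j)+Cn^{-3}$. Thus $(1+C/n)^{-j}\{p_3(j)+n^{-2}\}$, stopped at $\nu$, is a nonnegative supermartingale. Its initial value is $O(n^{-2})$, since $\|\Psi_0\|\le1/n$. By the maximal inequality, $p_3(j)\le n^{-7/4}$ for all $j\le\min(\nu,n)$ with probability $1-O(n^{-1/4})$.

For $j<\nu$ we also have
$$\operatorname{var}_jQ_2\le Cn^{-7/3},\qquad\operatorname{var}_jQ_3\le Cn^{-7/2},\qquad E_jQ_2^3\le Cn^{-3}.$$
By the inequalities of Doob and of von Bahr and Esseen, the stopped partial sums of $Q_3-E_jQ_3$ are uniformly $O_p(n^{-5/4})$, and those of $Q_2^2-E_jQ_2^2$ are uniformly $O_p(n^{-4/3})$. Moreover, $E_jQ_2^2\le p_2(j)^2+Cn^{-7/3}$. So, with high probability, $y_j=np_2(j)$ satisfies
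$$y_j\le a+n^{-1}\sum_{i<j}y_i^2\qquad\{j\le\min(\nu,n)\}.$$
The increasing function $\phi(s)=a/(1-as)$ solves $\phi(s)=a+\int_0^s\phi^2$. By induction, $y_j\le\phi(j/n)\le a/(1-a)$. Hence $\nu>n$ with high probability.

The first line of (A6) and Doob's inequality now give $\max_jp_1(j)\le\operatorname{tr}\Psi_0+o_p(1)$. For $j<\nu$, (5) bounds the conditional probability of $Q_1>p_1(j)+\varepsilon/2$ by $C\varepsilon^{-3}n^{-3/2}$. A union bound proves (A5).

For (ii), let $w=(n\operatorname{tr}\Gamma^2)^{1/2}$, $x=2n\|\Gamma\|+2w$ and $\varepsilon=1/2$. The bound in (i) is then at most $\operatorname{tr}\Gamma+3n\|\Gamma\|+4w$, and $w^2\le n\|\Gamma\|\operatorname{tr}\Gamma$. Uniformity follows because the sequence $\Gamma$ was arbitrary. ∎

### A.3. The sample principal components

**Lemma 2.** *Assume Conditions 1 and 2, with $k\le m$ and $\lambda_k=1$. Let $V$ be computed from $n$ observations, where $\limsup\upsilon/n\le s_0^2<1$. With high probability,*
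$$V^T\Sigma V\preceq C_0I,\qquad V^T\Sigma^3V\succeq c_0I,\qquad V^T(\Sigma^4-\Sigma^3)V\succeq-o_p(1)I.$$
*The positive constants $c_0$ and $C_0$ depend only on $s_0$ and the bound on $\lambda_1/\lambda_m$.*

*Proof.* We follow the resolvent method of Benaych-Georges & Nadakuditi (2011). The semicircle limit that appears goes back to Bai & Yin (1988).

Passing to subsequences, assume that $\upsilon/n\to s^2$, with $s\ge0$, and that $\lambda_i\to\ell_i$ for $i\le m$. Put $\Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_m)$ and $\Gamma=\operatorname{diag}(\lambda_{m+1},\ldots,\lambda_d)$. In the basis $(u_i)$ the data matrix is $(Z\Lambda^{1/2},\mathcal N)$, where $\mathcal N=\Xi\Gamma^{1/2}$ is independent of $Z$. Let
$$W=n^{-1}(\mathcal N\mathcal N^T-\tau I),\qquad U=n^{-1}\mathcal N\Gamma\mathcal N^T.$$
Apply Lemma 1(i) with $x=ns'$ for $s'$ decreasing to $s$, and apply Lemma 1(ii) to $\Gamma^2$. This gives
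$$\lambda_{\max}(W)\le2s+o_p(1),\qquad\|U\|\le s^2+o_p(1).\tag{A7}$$
Both bounds are trivial if $\Gamma=0$. By (5), $n^{-1}\operatorname{tr}U\to s^2$ in probability. Together with (A7), this shows that $U-s^2I$ has nuclear norm $o_p(n)$.

Fix $\zeta>2s$ and work on the event $\lambda_{\max}(W)\le s+\zeta/2$. Let $\mathcal R=(\zeta I-W)^{-1}$ and $g_n=n^{-1}\operatorname{tr}\mathcal R$. A subscript $*$ denotes a matrix formed without the first observation. The Schur complement formula reads
$$1/\mathcal R_{11}=\zeta-W_{11}-n^{-2}\xi_1^T\Gamma^{1/2}\mathcal N_*^T\mathcal R_*\mathcal N_*\Gamma^{1/2}\xi_1.$$
Here $W_{11}=O_p(\upsilon^{1/2}/n)=o_p(1)$. The matrix of the quadratic form, including the factor $n^{-2}$, is independent of $\xi_1$. It has rank below $n$ and norm $O_p(1/n)$. By (5), the form therefore equals $n^{-1}\operatorname{tr}(\mathcal R_*U_*)+o_p(1)$. By the nuclear norm bound and interlacing, this is $s^2g_n+o_p(1)$.

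Thus $\mathcal R_{11}(\zeta-s^2g_n)\to1$ in probability. Boundedness and exchangeability give $g_n(\zeta-s^2g_n)\to1$. On compact subsets of $(2s,\infty)$ the functions $g_n$ are uniformly Lipschitz with high probability. Also $g_n\le2/(\zeta-2s)$, which excludes the larger root when $\zeta$ is large. By continuity,
$$g_n(\zeta)\to g(\zeta)=2/\{\zeta+(\zeta^2-4s^2)^{1/2}\}$$
locally uniformly in probability. The function $g$ is decreasing, is less than $1/s$, and satisfies $g(\ell+s^2/\ell)=1/\ell$ for $\ell>s$.

Given $W$, the matrix $n^{-1}Z^T\mathcal RZ$ has mean $g_nI$, and its entries have variance at most $Cn^{-2}\|\mathcal R\|_F^2=O(1/n)$. So it converges to $g(\zeta)I$ in probability, again locally uniformly.

Let $(\zeta_j,x_j)$, $j\le k$, be the leading eigenpairs of $W+n^{-1}Z\Lambda Z^T$. The number of eigenvalues of this matrix above $\zeta$ equals the number of eigenvalues of $n^{-1}\Lambda^{1/2}Z^T\mathcal RZ\Lambda^{1/2}$ above one. Since $\ell_j\ge1>s$, it follows that $\zeta_j\to\ell_j+s^2/\ell_j\ge1+s^2$.

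Put $J=(x_1,\ldots,x_k)$ and $H=n^{-1/2}Z^TJ$, so that $\|H\|\le1+o_p(1)$. By (A7),
$$H^T\Lambda H=\operatorname{diag}(\zeta_j)-J^TWJ\succeq\{(1-s)^2-o_p(1)\}I.\tag{A8}$$
The eigenvector equation shows that the $j$th column of $H$ satisfies
$$h_j=n^{-1}Z^T\mathcal R(\zeta_j)Z\Lambda h_j=\Lambda h_j/\ell_j+o_p(1).$$
Hence the rows of $H$ with $\ell_i<1$ are $o_p(1)$.

The columns of $V$ are $n^{-1/2}(Z\Lambda^{1/2},\mathcal N)^Tx_j$, so
$$V^T\Sigma^lV=H^T\Lambda^{l+1}H+n^{-1}J^T\mathcal N\Gamma^l\mathcal N^TJ.$$
The last term has norm at most $\lambda_{m+1}^{l-1}\|U\|$. Taking $l=1$ gives the first claim, and (A8) gives the second. The third follows because $H^T\Lambda^4(\Lambda-I)H\succeq-o_p(1)I$. ∎

### A.4. Proof of Theorem 2

The procedure is scale equivariant, so take $\lambda_k=1$. Choose $\varepsilon>0$ such that eventually $t_1=(1+\varepsilon)t\le1-\varepsilon$. It suffices to find a fixed $q$ for which, with high probability, (3) holds at every point of $[0,t_1]$.

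Constants $c$ and $C$ below do not depend on $q$, and limits are taken with $q$ fixed. Since $n_0\ge n\{1-1/(2q)\}$, Lemma 2 applies with the same constants for all large $q$. We condition on $V$ and assume that its conclusions hold. For large $n$,
$$n/N_1\le Cq^7,\qquad\operatorname{tr}\Sigma^2\le Cn,\qquad\operatorname{tr}\Sigma^3+\operatorname{tr}\Sigma^4=o(n).$$
By (5), a difference $Y$ satisfies
$$E(Y^TAY)^3\le C\{\operatorname{tr}(A\Sigma)\}^3\qquad(A\succeq0).\tag{A9}$$

*The replicates.* The matrix $\Delta_b=\Sigma^{1/2}(V_b-\Sigma V)$ is the mean of $N_1$ independent copies of the centred matrix $\omega=\Sigma^{1/2}(YY^T-\Sigma)V$. For a fixed $d\times k$ matrix $\Theta$, (A9) gives
$$E\{\operatorname{tr}(\Theta^T\omega)\}^2\le E\big(\|\Theta^T\Sigma^{1/2}Y\|^2\|V^TY\|^2\big)\le C\operatorname{tr}(\Theta^T\Sigma^2\Theta).$$
So the covariance of $\operatorname{vec}\omega$ is at most $CI_k\otimes\Sigma^2$. Consequently, for $b\ne b'$,
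$$E\|\Sigma^{1/2}\Delta_b\|_F^2\le C\operatorname{tr}(\Sigma^3)/N_1\to0,\qquad E\|\Delta_b^T\Delta_{b'}\|_F^2\le C\operatorname{tr}(\Sigma^4)/N_1^2\to0.$$

Expand $\|\Delta_b\|_F^2$ as a double sum over the block. Its off-diagonal part has second moment at most $C\operatorname{tr}(\Sigma^4)/N_1^2\to0$. By (A9), $E\|\omega\|_F^3\le Cn^{3/2}$. The von Bahr–Esseen inequality then shows that the diagonal part is at most $Cn/N_1$ with high probability.

Since $\Sigma^{1/2}V_b=\Sigma^{3/2}V+\Delta_b$, we obtain
$$\begin{aligned}
V_b^T\Sigma^2V_{b'}&=V^T\Sigma^4V+o_p(1)&&\text{for all }b,b',\\
V_b^T\Sigma V_{b'}&=V^T\Sigma^3V+o_p(1)&&\text{for }b\ne b'.
\end{aligned}\tag{A10}$$
We also obtain $c\le\operatorname{tr}(V_b^T\Sigma V_b)\le Cq^7$ with high probability. The matrix $S_0$ is independent of $V_b$, so (A9) and Chebyshev's inequality give
$$\sigma_b^2=\{1+o_p(1)\}\operatorname{tr}(V_b^T\Sigma V_b),\qquad\rho=\{1+o_p(1)\}\,r\operatorname{tr}\Sigma.$$

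*Truncation.* Condition on $S_0,\ldots,S_B$ as well, on the event that the last two factors lie in $[1/2,2]$. By (A9), the variables $\|V_b^TY\|/\sigma_b$ and $v^TY$, for unit $v$, have bounded sixth moments. The truncation in $f_b$ occurs with probability at most $Cr^{-3}$. Let $\mu_b=E\{Yf_b(Y)^T\}$. Hölder's inequality gives
$$\Big\|r^{1/2}\mu_b-\frac{\Sigma V_b}{\sigma_b}\Big\|\le Cr^{-2},\qquad\Big\|rG(f_b,f_{b'})-\frac{V_b^T\Sigma V_{b'}}{\sigma_b\sigma_{b'}}\Big\|\le Cr^{-2}.$$
Also $\|\Sigma V_b\|/\sigma_b\le C$. By Lemma 2,
$$V^T\{\Sigma^4-(1-\varepsilon)\Sigma^3\}V\succeq\{\varepsilon c_0-o_p(1)\}I.$$
Combine these facts with (A10) and $r=4q^4$. With high probability, for all $b,b'$ and all $t'\in[0,t_1]$,
$$\operatorname{sym}\{\mu_b^T\mu_{b'}-t'1(b\ne b')G(f_b,f_{b'})\}\succeq(c\varepsilon q^{-11}-Cq^{-12})I.\tag{A11}$$

*The test block.* The calculation leading to (A3), with $\Sigma$ in place of $\Omega$, gives
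$$E\|\hat A(f_b,f_{b'})-\mu_b^T\mu_{b'}\|_F^2\le4\lambda_1^2/N+4\operatorname{tr}(\Sigma^2)/N^2\to0.$$
Also $\hat G(f_b,f_{b'})-G(f_b,f_{b'})=o_p(1)$. When $b=b'$, we use $D_{t'}(f_b,f_b)+t'I\succeq\hat A(f_b,f_b)$.

By (6), $e(t')\le e(t_1)=o_p(1)$. By (4), $t'/M\le Cq^{-12}\log q$. Choose $q$ so large that the constant on the right of (A11) exceeds this last bound. Then (3) holds throughout $[0,t_1]$ with high probability, and $L_k\ge t_1>t$. ∎

### A.5. Proof of Theorem 3

We use the following theorem of Batson et al. (2012). If $\sum_ex_ex_e^T=\Pi$ is a projection of rank at most $K$ and $a>1$, there are weights $s_e\ge0$, at most $\lceil aK\rceil$ of them nonzero, such that
$$(1-a^{-1/2})^2\Pi\preceq\sum_es_ex_ex_e^T\preceq(1+a^{-1/2})^2\Pi.$$

**Lemma 3.** *Let $v\in\mathbb R^K$ and $0<\eta\le1$. There is a symmetric matrix $\Theta$, with zero diagonal and at most $20K/\eta^2$ nonzero entries, such that $\|vv^T-\operatorname{diag}(v_j^2)-\Theta\|\le2\eta\|v\|^2$.*

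*Proof.* Take $\|v\|=1$. Let $x_{ij}=v_je_i-v_ie_j$ for $i<j$, where the $e_i$ are the coordinate vectors. Then $\sum x_{ij}x_{ij}^T=I-vv^T$. The theorem with $a=9/\eta^2$ gives weights with $\|I-vv^T-\sum s_{ij}x_{ij}x_{ij}^T\|\le\eta$. Deleting the diagonal of a matrix at most doubles its norm, so we may take $\Theta_{ij}=\Theta_{ji}=s_{ij}v_iv_j$. ∎

If $t\ge\lambda_k$, validity already gives $\overline{\operatorname{pr}}(T_k>t)\le\alpha$. So assume that $t<\lambda_k$. Then $\lambda_k/\operatorname{tr}\Sigma=O(n^{-2})$, and hence $\tau/\operatorname{tr}\Sigma\to1$. Put $K=\lceil2\tau/t\rceil$. The hypotheses imply
$$K\lambda_{m+1}=o(\tau),\qquad\frac1K\le\frac{\gamma+o(1)}{n^2},\qquad\frac{K\lambda_k^2}{\tau^2}\le\frac{2\gamma+o(1)}{n^2}.\tag{A12}$$
Since $\tau\le d\lambda_{m+1}$, we have $K\le d$ for large $n$.

Draw a pool of $K$ independent observations from $P$. In the notation of Section A.3, its Gram matrix is
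$$\mathcal G=\sum_{i\le m}\lambda_iZ_iZ_i^T+\mathcal N\mathcal N^T,$$
where $Z_i\in\mathbb R^K$ is the $i$th column of $Z$.

*The noise is nearly a multiple of the identity.* We claim that
$$\|\mathcal N\mathcal N^T-\tau I\|=o_p(\tau).\tag{A13}$$
By Lemma 1(ii), $\|\mathcal N\mathcal N^T\|\le2\tau$ with high probability. By (5), the probability that some diagonal entry differs from $\tau$ by more than $\varepsilon\tau$ is at most $\kappa K\upsilon^{3/2}/(\varepsilon\tau)^3$. This tends to zero, since $\upsilon/\tau^2\le\lambda_{m+1}/\tau=o(1/K)$.

For the off-diagonal part $\mathcal H$ we use standard decoupling (Vershynin, 2010). Let $\mathcal N'$ be an independent copy of $\mathcal N$. Given $\mathcal N$, apply Lemma 1(ii) to the matrix $\Gamma^{1/2}\mathcal N^T\mathcal N\Gamma^{1/2}$, whose rank is at most $K$. With high probability,
$$\|\mathcal N\mathcal N'^T\|^2\le9K\lambda_{m+1}\|\mathcal N\mathcal N^T\|=o(\tau^2).$$
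For a set $\mathcal I$ of indices, keep the entries of $\mathcal N\mathcal N^T$ in $\mathcal I\times\mathcal I^c$ and set the others to zero. The average of these matrices over all $\mathcal I$ is $\mathcal H/4$. The norm of each is at most $\|\mathcal N\mathcal N^T\|$, and is stochastically no larger than $\|\mathcal N\mathcal N'^T\|$. Therefore
$$E\{\|\mathcal H\|\,1(\|\mathcal N\mathcal N^T\|\le2\tau)\}\le4E\min(\|\mathcal N\mathcal N'^T\|,2\tau)=o(\tau),$$
which proves (A13).

*Removing the spikes.* With high probability, $\|Z_i\|^2\le2K$ for all $i\le m$. Bounded fourth moments and (A12) give
$$\lambda_k\max_{i\le m,\ j\le K}Z_{ji}^2=O_p(\lambda_kK^{1/2})=o_p(\tau).$$
For $i=k,\ldots,m$, let $\Theta_i$ be given by Lemma 3 with $v=\lambda_i^{1/2}Z_i$ and $\eta=\tau/(16mK\lambda_k)\le1$. Each approximation error is at most $\tau/(4m)$. Put $\mathcal G'=\mathcal G-\sum_{i=k}^m\Theta_i$. With high probability,
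$$\Big\|\mathcal G'-\sum_{i<k}\lambda_iZ_iZ_i^T-\tau I\Big\|\le\tau/2.$$

Fix a pool for which this holds. Then $\mathcal G'$ is positive definite and its $k$th eigenvalue is at most $2\tau$. Since $K\le d$, it is the Gram matrix of $K$ vectors in $\mathbb R^d$. Let $P'$ be the uniform distribution on these vectors. Its second-moment matrix has the same nonzero eigenvalues as $\mathcal G'/K$, so
$$\lambda_k(OP')\le2\tau/K\le t\quad\text{for every orthogonal }O.\tag{A14}$$

*The changes are seldom sampled.* Join distinct indices $j$ and $j'$ if $\mathcal G_{jj'}=\mathcal G'_{jj'}$. This graph has at least $(1-p)K^2/2$ edges, where, by (A12),
$$p=\frac1K+\frac{20m}{K\eta^2}\le\frac{C_m\gamma+o(1)}{n^2}.$$
For $p\le1/(n-1)$, a graph with this many edges has at least $(K^n/n!)\prod_{j<n}(1-jp)$ cliques of size $n$ (Moon & Moser, 1962; Lovász & Simonovits, 1983). So $n$ independent uniform indices are distinct and pairwise joined with probability at least
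$$\pi=\prod_{j<n}(1-jp)\ge\exp(-C_m\gamma)-o(1).$$
On that event the corresponding principal submatrices of $\mathcal G$ and $\mathcal G'$ coincide.

For $x_1,\ldots,x_n\in\mathbb R^d$, let $\varphi$ be the probability that $T_k(Ox_1,\ldots,Ox_n)\le t$ when $O$ is uniform. Two samples with the same Gram matrix differ by an orthogonal map, so $\varphi$ depends only on the Gram matrix. By (A14) and validity, $1-\varphi$ has mean at most $\alpha$ for samples from $P'$.

Hence the sum of $\varphi$ over the ordered cliques is at least $(\pi-\alpha)K^n$, whether it is computed from $\mathcal G'$ or from $\mathcal G$. The average of $\varphi$ over all $n$-tuples of distinct members of the original pool is therefore at least $\pi-\alpha$. The expectation of this average over the pool is $\overline{\operatorname{pr}}(T_k\le t)$. Thus $\overline{\operatorname{pr}}(T_k\le t)\ge\pi-\alpha-o(1)$. ∎

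### A.6. Proof of Proposition 1

We use the conditioned second-moment method, as in Perry et al. (2018). Take $\lambda_{m+1}=1$, so that $\upsilon=d-m$. Let $\mathbb P_j$ be the law of a normal sample with covariance $I+\sum_{i\le j}(\lambda_i-1)u_iu_i^T$, where the orthonormal $u_i$ are uniformly random. Let $\mathcal A=\{T_k>1\}$. Then $\mathbb P_{k-1}(\mathcal A)\le\alpha$ and $\mathbb P_m=\overline{\operatorname{pr}}$.

For $k\le j\le m$, condition on $u_1,\ldots,u_{j-1}$. The laws $\mathbb P_j$ and $\mathbb P_{j-1}$ differ only in the orthogonal complement, of dimension $p=d-j+1$. There $\mathbb P_j$ adds $\beta^{1/2}zu^T$ to a standard normal matrix, where $\beta=\lambda_j-1$, $z\sim N(0,I_n)$ and $u$ is uniform on the unit sphere.

Condition also on $\|z\|^2\le(1+\varepsilon)n$, which changes $\mathbb P_j$ by $o(1)$ in total variation. The likelihood ratio then has second moment $E\exp\{\beta(z^Tz')(u^Tu')\}$, where primes denote independent copies. A coordinate $w$ of a uniform unit vector in $\mathbb R^p$ satisfies $E\exp(aw)\le\exp\{a^2/(2p)\}$. Apply this first to $u$ and then to the direction of $z$. With $\chi$ an independent standard normal variable, the second moment is at most
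$$E\exp\Big\{\frac{\beta^2(z^Tz')^2}{2p}\Big\}=E\exp\Big(\frac{\chi\beta z^Tz'}{p^{1/2}}\Big)\le\Big\{1-\frac{(1+\varepsilon)^2n\beta^2}p\Big\}^{-1/2}.$$
For small $\varepsilon$ and large $n$, this is bounded by a constant $C\ge1$. The Cauchy–Schwarz inequality gives $\mathbb P_j(\mathcal A)\le\{C\,\mathbb P_{j-1}(\mathcal A)\}^{1/2}+o(1)$. Iteration proves the claim with $\delta=2^{-(m-k+1)}$. ∎
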